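\documentclass[twoside,12pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\dR}{\mathbb{R}}
\newcommand{\dN}{\mathbb{N}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\rI}{\mathrm{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\veps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}

\begin{document}

\title{Exact rates in the Gaussian process limit\\ for the self-normalized Ewens-Pitman process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $K_n$ be the number of blocks of an Ewens-Pitman partition of $\{1,\ldots,n\}$ with parameters $\alpha\in]0,1[$ and $\theta>-\alpha$, and let $P_{r,n}$ be the proportion of blocks of size $r$. Bercu and Favaro showed that
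$$Q_n=\sqrt{K_n}\big((P_{1,n},P_{2,n},\ldots)-p_\alpha\big),$$
where $p_\alpha$ is the Sibuya distribution, has a Gaussian limit in $\ell^2$, and they asked for rates of convergence. We prove that the convergence holds in $\ell^q$ if and only if $q>2/(1+\alpha)$, and we find the exact order of the Wasserstein distance in each of these spaces. We also prove a Berry-Esseen theorem for the whole process. Over the centered balls of $\ell^2$, the error has exact order $n^{-\alpha}$, $n^{-\alpha}\log n$ or $n^{-(\alpha+\theta)}$, according as $\theta$ is positive, zero or negative. The exact rate over convex sets in any fixed dimension $d\geq2$ is obtained as well. The results are applied to confidence sets for $\alpha$.
\end{abstract}

{\small\textbf{\textit{Keywords:}} Berry-Esseen inequality; Ewens-Pitman model; Gaussian process; Sibuya distribution; Wasserstein distance}

\section{Introduction}

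The Ewens-Pitman model \cite{Pit95} is a two-parameter family of distributions on the partitions of $\{1,\ldots,n\}$. Write $K_n$ for the number of blocks, $K_{r,n}$ for the number of blocks of size $r$, and $(a)^{(j)}$ and $(a)_{(j)}$ for the rising and falling factorials. For $\alpha\in]0,1[$ and $\theta>-\alpha$, the block counts satisfy
\begin{equation}\label{EP}
\dP(K_{1,n}=k_1,\ldots,K_{n,n}=k_n)=\frac{n!\,(\theta/\alpha+1)^{(k-1)}}{\alpha\,(\theta+1)^{(n-1)}}\prod_{r=1}^n\frac{p_\alpha(r)^{k_r}}{k_r!}
\end{equation}
whenever $\sum_r rk_r=n$. Here $k=\sum_rk_r$, and the weights
$$p_\alpha(r)=\frac{\alpha(1-\alpha)^{(r-1)}}{r!}$$
form the Sibuya distribution $p_\alpha$ on $\dN=\{1,2,\ldots\}$. A general account is given in \cite{Pit06}.

In the limiting case $\alpha=0$, which is the Ewens model, the counts $K_{r,n}$ converge to independent Poisson variables, and the error of this approximation has long been understood \cite{ABT}. For $\alpha\in]0,1[$, the ratio $K_n/n^\alpha$ has a positive random limit and $P_{r,n}=K_{r,n}/K_n$ tends to $p_\alpha(r)$ almost surely \cite[Chapter 3]{Pit06}. The fluctuations of these proportions are described by
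$$Q_n=(Q_{1,n},Q_{2,n},\ldots),\qquad Q_{r,n}=\sqrt{K_n}\,\big(P_{r,n}-p_\alpha(r)\big).$$
Using martingales, Bercu and Favaro \cite[Theorem 1.2]{BF26} showed that, in $\ell^2$,
\begin{equation}\label{BF}
Q_n\underset{n\rightarrow+\infty}{\overset{\mathcal L}{\longrightarrow}}G,
\end{equation}
where $G=(G_1,G_2,\ldots)$ is centered Gaussian with covariance $\Gamma_\alpha=\mathrm{diag}(p_\alpha)-p_\alpha p_\alpha^T$. They left open the problem of finding Berry-Esseen bounds, in finite dimension or for the whole process \cite[Section 3]{BF26}.

\begin{remark}
The asymptotic normality of finitely many proportions given $K_n$ can be found in Maller and Shemehsavar \cite{MS} and the references therein. Fluctuations of the counts under other centerings are studied in \cite{BF24,GW25,GW26,Wang}. Rates of convergence are known for $K_n/n^\alpha$ \cite{DF}, and for finitely many counts in occupancy schemes with fixed frequencies \cite{BGn}. We know of no earlier rate of convergence in \eqref{BF}.
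\end{remark}

\subsection{Main results}

Throughout the paper, $\alpha\in]0,1[$, $\theta>-\alpha$ and $n\geq2$. We write $a_n\asymp b_n$ when $a_n/b_n$ stays between two positive constants. All our rates have the form
\begin{equation}\label{rho}
\rho_n(s)=\begin{cases}
n^{-\alpha s}&\text{if }\alpha s<\alpha+\theta,\\
n^{-\alpha s}\log n&\text{if }\alpha s=\alpha+\theta,\\
n^{-(\alpha+\theta)}&\text{if }\alpha s>\alpha+\theta,
\end{cases}
\end{equation}
with $s>0$. This is the order of $\E[K_n^{-s}]$, see Lemma \ref{L-NEG}.

The first theorem extends \eqref{BF} to the best possible range of $\ell^q$ spaces and gives its speed. Let $W_{\ell^q}(Q_n,G)$ be the infimum of $\E\|Q_n-G\|_q$ over all couplings of $Q_n$ and $G$.

\begin{thm}\label{T-W}
Let $1\leq q<\infty$. The sequence $(Q_n)$ converges in distribution in $\ell^q$ if and only if $q>2/(1+\alpha)$. In that case,
\begin{equation}\label{WRATE}
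W_{\ell^q}(Q_n,G)\asymp\rho_n(s_q)\qquad\text{where}\qquad s_q=\frac12-\frac1{q(1+\alpha)}.
\end{equation}
\end{thm}

The second theorem is a Berry-Esseen inequality for the whole process. Write $\|\cdot\|$ for the norm of $\ell^2$ and, for $a\in\ell^2$, set
$$\Delta_n(a)=\sup_{x\geq0}\big|\dP(\|Q_n-a\|\leq x)-\dP(\|G-a\|\leq x)\big|.$$

\begin{thm}\label{T-BALL}
For every $R>0$, there is a constant $C=C(\alpha,\theta,R)$ such that, for $\|a\|\leq R$,
\begin{equation}\label{BALLUP}
\Delta_n(a)\leq C\big(\rho_n(1)+\|a\|\,\rho_n(1/2)\big).
\end{equation}
For centered balls this order is exact, that is,
\begin{equation}\label{BALLEX}
\Delta_n(0)\asymp\begin{cases}
n^{-\alpha}&\text{if }\theta>0,\\
n^{-\alpha}\log n&\text{if }\theta=0,\\
n^{-(\alpha+\theta)}&\text{if }\theta<0.
\end{cases}
\end{equation}
\end{thm}

The third theorem answers the finite-dimensional question. Let $\Pi_d$ be the projection on the first $d$ coordinates, and let $\Delta_{n,d}$ be the supremum of $|\dP(\Pi_dQ_n\in A)-\dP(\Pi_dG\in A)|$ over the convex Borel sets $A\subset\dR^d$.

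\begin{thm}\label{T-CONV}
There are positive constants $c$ and $C$, depending only on $\alpha$ and $\theta$, such that for all $d\geq2$,
$$c\,\rho_n(1/2)\leq\Delta_{n,d}\leq C\,d^{(7+2\alpha)/4}\rho_n(1/2).$$
The upper bound also holds for $d=1$.
\end{thm}

For $\theta>0$, the limit \eqref{BF} is thus reached at three different speeds: $n^{-\alpha^2/(2+2\alpha)}$ on Lipschitz functions, $n^{-\alpha/2}$ on convex sets of fixed dimension, and $n^{-\alpha}$ on centered balls.

The proofs do not use \eqref{BF}. Given $K_n=k$, the block sizes form a Sibuya sample of size $k$ conditioned to have sum $n$. Our main tool, Lemma \ref{L-TRANSFER}, shows that for statistics which ignore the exact sizes of the largest blocks, this conditioning costs no more than fixing a bounded number of observations. This allows us to carry over sharp results for independent variables, notably the theorem of Bentkus and G\"otze \cite{BG}, without losing anything in the rate.

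Treating a conditioning by Fourier inversion goes back to Bartlett \cite{Bar}. This method gives Berry-Esseen bounds in \cite{KLP} when the conditioning variable has three moments, and it is applied to the present model in \cite{MS}. Here the conditioning variable has infinite mean, and we combine the inversion with an orthogonal expansion of Hoeffding type \cite{Hoe}.

\subsection{Estimation of the parameter $\alpha$}

As an alternative to maximum likelihood, for which see \cite{KMK}, Bercu and Favaro proposed the estimator $\widehat\alpha_n=P_{1,n}$ and the confidence interval $I_n$ with endpoints
$$\widehat\alpha_n\pm z\sqrt{\widehat\alpha_n(1-\widehat\alpha_n)/K_n},$$
where $z$ is the $(1-\gamma/2)$-quantile of the $\cN(0,1)$ distribution. One may also use all the proportions. Let $x_\alpha$ be the $(1-\gamma)$-quantile of $\|G\|$, which does not depend on $\theta$, and set
$$I_n^*=\big\{\alpha'\in]0,1[\ :\ \sqrt{K_n}\,\|(P_{1,n},P_{2,n},\ldots)-p_{\alpha'}\|\leq x_{\alpha'}\big\}.$$

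\begin{cor}\label{C-CI}
For every fixed $\gamma\in]0,1[$,
$$\dP(\alpha\in I_n)=1-\gamma+O(\rho_n(1/2))\qquad\text{and}\qquad\dP(\alpha\in I_n^*)=1-\gamma+O(\rho_n(1)).$$
\end{cor}

\subsection{Organization of the paper}

Section \ref{sec2} establishes the transfer inequality and then proves the three theorems in turn. Section \ref{sec3} lists some remaining questions. The appendix, which does not depend on the lemmas of Section \ref{sec2}, contains the estimates on Sibuya sums and on the negative moments of $K_n$.

\section{Proofs of the main results}\label{sec2}

We write $p_r=p_\alpha(r)$, $\beta=\theta/\alpha>-1$ and $\tau=1/(1+\alpha)$. The positive constants $c$ and $C$ may change from line to line. They depend only on $\alpha$, $\theta$ and, where these occur, on $q$, $s$ and $R$. Since $Q_n$ takes finitely many values, the distances in our theorems are positive for each $n$. It is therefore enough to prove the lower bounds for large $n$.

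\subsection{The conditional Sibuya representation}

Let $X,X_1,X_2,\ldots$ be independent with distribution $p_\alpha$, and let $\bar p_r=\dP(X>r)$. The sequence $(p_r)$ is decreasing, and
\begin{equation}\label{SIB}
p_r=\frac\alpha r\,\bar p_{r-1}\sim\frac{\alpha\,r^{-1-\alpha}}{\Gamma(1-\alpha)},\qquad g(z)=\E[z^X]=1-(1-z)^\alpha.
\end{equation}
Set $T_k=X_1+\cdots+X_k$, with $T_0=0$. For a given $k$, let $N_r$ be the number of $i\leq k$ such that $X_i=r$. With $(e_r)$ the canonical basis and $\xi(r)=e_r-p_\alpha$, define
$$Y_k=\frac1{\sqrt k}\sum_{i=1}^k\xi(X_i),\qquad\text{so that}\qquad Y_{r,k}=\frac{N_r-kp_r}{\sqrt k}.$$
The vector $\xi(X)$ is centered, has covariance $\Gamma_\alpha$, and satisfies $\|\xi(X)\|_q\leq2$ for all $q\geq1$.

Let $\bB_n$ be the list of block sizes. We identify a symmetric function $\Phi$ on $\dN^k$ with the random variable $\Phi(X_1,\ldots,X_k)$. Comparing \eqref{EP} with the multinomial distribution gives Kolchin's representation, see \cite[Chapter 1]{Pit06}:
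\begin{equation}\label{KOL}
\E[\Phi(\bB_n);K_n=k]=w_{n,k}\,\E[\Phi;T_k=n],\qquad w_{n,k}=\frac{n!\,(\beta+1)^{(k-1)}}{\alpha\,k!\,(\theta+1)^{(n-1)}}\asymp n^{1-\theta}k^{\beta-1}.
\end{equation}
On $\{K_n=k\}$, the statistic $Y_k$ evaluated at $\bB_n$ is $Q_n$. With the constant $c_0$ of Lemma \ref{L-CONTR}, put
$$\mu_{n,k}=kn^{-1-\alpha}e^{-c_0k/n^\alpha}\qquad\text{and}\qquad\pi_{n,k}=n^{-\alpha-\theta}k^\beta e^{-c_0k/n^\alpha}\asymp w_{n,k}\,\mu_{n,k}.$$
Lemma \ref{L-NEG} states in particular that
\begin{equation}\label{ENV}
\dP(T_k=n)\leq C\mu_{n,k}\qquad\text{and}\qquad\E[K_n^{-s}]\asymp\sum_{k\geq1}\pi_{n,k}k^{-s}\asymp\rho_n(s).
\end{equation}

\subsection{A transfer inequality}

We fix once and for all
$$\veps=\frac{1-\alpha}{1+3\alpha},\qquad b_k=\big\lceil k^{4/(1+3\alpha)}\big\rceil,\qquad J=1+\Big\lceil\frac{4(\beta+3)}{\veps}\Big\rceil.$$
Then $k\leq b_k\leq2k^{1/\alpha}$ and
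\begin{equation}\label{BK}
b_k^\alpha\leq2k^{1-\veps},\qquad b_k^{-1-\alpha}\leq k^{-2-\veps},\qquad b_k^{-1-2\alpha}\leq k^{-3-\veps}.
\end{equation}
A function $\Phi:\dN^k\to\dR$ is called \emph{admissible} if it is symmetric and depends on its arguments only through the values $\min(x_i,b_k+1)$. For $\bx\in\dN^J$, let $\dP_\bx$ and $\E_\bx$ denote conditioning on $(X_1,\ldots,X_J)=\bx$, and set
$$\|\Phi\|_*=\sup_{\bx\in\dN^J}\big|\E_\bx[\Phi]\big|.$$

\begin{lem}\label{L-TRANSFER}
For all $k\geq1$ and every admissible function $\Phi$ on $\dN^k$,
\begin{equation}\label{TR}
\big|\E[\Phi(\bB_n);K_n=k]\big|\leq C\pi_{n,k}\|\Phi\|_*+Cn^{-\alpha-\theta}k^{-3}\|\Phi\|_\infty.
\end{equation}
\end{lem}

\begin{proof}
For bounded $k$, the claim follows from \eqref{KOL} and \eqref{ENV}. We may thus assume that $k$ exceeds a large constant. For $|z|<1$, let $F(z)=\E[\Phi z^{T_k}]$, $t=|1-z|$ and $y=kt^\alpha$. We shall prove that
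\begin{equation}\label{FSEC}
|F''(z)|\leq Ct^{\alpha-2}\big(ke^{-c_0y}\|\Phi\|_*+k^{-\beta-2}\|\Phi\|_\infty\big).
\end{equation}
The coefficient of $z^n$ in $F$ is $\E[\Phi;T_k=n]$, so \eqref{TR} then follows from Lemma \ref{L-CAUCHY} and \eqref{KOL}.

Write $b=b_k$ and $L=b+1/t$. Define $\psi(x)=z^x$ for $x\leq b$, and $\psi(x)=\E[z^X\,|\,X>b]$ for $x>b$. Since $\Phi$ is admissible,
$$F(z)=\E\Big[\Phi\prod_{i=1}^k\psi(X_i)\Big].$$
We have $|\psi|\leq1$ and, for $j=1,2$,
$$\E|\partial_z^j\psi(X)|\leq2\sum_{r\leq b}r^jp_r+|g^{(j)}(z)|\leq CL^{j-\alpha}.$$
Differentiating twice and using the symmetry of $\Phi$, we get
\begin{equation}\label{FPSI}
|F''(z)|\leq C\big(kL^{2-\alpha}+k^2L^{2-2\alpha}\big)\Psi,\qquad
\Psi=\sup_{x_1,x_2}\Big|\E\Big[\Phi(x_1,x_2,X_3,\ldots,X_k)\prod_{i=3}^k\psi(X_i)\Big]\Big|.
\end{equation}

Suppose first that $y>k^{\veps/4}$. Then $L^\alpha\leq3k^{1-\veps/4}$ by \eqref{BK}, and Lemma \ref{L-CONTR} gives
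$$\Psi\leq\|\Phi\|_\infty(\E|\psi(X)|)^{k-2}\leq\|\Phi\|_\infty\exp(-ck^{\veps/4}).$$
The factor in front of $\Psi$ in \eqref{FPSI} is bounded by a power of $k$, and $t\leq2$. Hence \eqref{FSEC} holds.

Suppose now that $y\leq k^{\veps/4}$. Then $(tb)^\alpha\leq2k^{-3\veps/4}$, so that $tb\leq1$, $L\leq2/t$ and $|g(z)|\geq1/2$. The function $h=\psi/g(z)-1$ satisfies $\E[h(X)]=0$. Moreover,
$$\E|z^X-1|\leq\E[\min(2,tX)]\leq Ct^\alpha,$$
which gives $\E|h(X)|\leq Ct^\alpha$ and $\sup|h|\leq C(tb+t^\alpha/\bar p_b)\leq C(tb)^\alpha$. Consequently,
\begin{equation}\label{HNORM}
k\,\E|h(X)|\leq Cy\qquad\text{and}\qquad k\,\E|h(X)|^2\leq Ck^{-\veps/2}.
\end{equation}
Expand
$$\prod_{i=3}^k\psi(X_i)=g(z)^{k-2}\sum_{I\subset\{3,\ldots,k\}}h_I,\qquad h_I=\prod_{i\in I}h(X_i).$$
If $|I|\leq J-2$, conditioning on $(X_i)_{i\in I}$ fixes at most $J$ arguments of $\Phi$ in all. Therefore
$$\big|\E[\Phi(x_1,x_2,X_3,\ldots,X_k)h_I]\big|\leq\|\Phi\|_*(\E|h(X)|)^{|I|},$$
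and by \eqref{HNORM} these terms add up to at most $C(1+y)^J\|\Phi\|_*$. The variables $h_I$ are orthogonal. By the Cauchy-Schwarz inequality, the remaining terms contribute at most
$$\|\Phi\|_\infty\Big(\sum_{j\geq J-1}\frac{(Ck^{-\veps/2})^j}{j!}\Big)^{1/2}\leq Ck^{-\veps(J-1)/4}\|\Phi\|_\infty\leq Ck^{-\beta-3}\|\Phi\|_\infty.$$
Finally, $|g(z)|^{k-2}\leq Ce^{-2c_0y}$ by Lemma \ref{L-CONTR}. Thus \eqref{FPSI} yields
$$|F''(z)|\leq Ckt^{\alpha-2}(1+y)^{J+1}e^{-2c_0y}\big(\|\Phi\|_*+k^{-\beta-3}\|\Phi\|_\infty\big),$$
which implies \eqref{FSEC}.
\end{proof}

\begin{lem}\label{L-SUM}
Let $s>0$, and let $(\Phi_k)$ be admissible functions with $\|\Phi_k\|_\infty\leq Mk$ and $\|\Phi_k\|_*\leq Mk^{-s}$. Then
\begin{equation}\label{SUM1}
\big|\E[\Phi_{K_n}(\bB_n)]\big|\leq CM\rho_n(s).
\end{equation}
If moreover $\alpha s\leq\alpha+\theta$, then
\begin{equation}\label{SUM2}
\limsup_{n\to\infty}\frac{|\E[\Phi_{K_n}(\bB_n)]|}{\E[K_n^{-s}]}\leq C\limsup_{k\to\infty}k^s\|\Phi_k\|_*.
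\end{equation}
The constant $C$ depends neither on $(\Phi_k)$ nor on $M$.
\end{lem}

\begin{proof}
Sum \eqref{TR} over $k$ and use \eqref{ENV}. The terms involving $\|\Phi_k\|_\infty$ contribute $O(Mn^{-\alpha-\theta})$, and so does any fixed finite set of indices $k$. We always have $n^{-\alpha-\theta}\leq C\rho_n(s)$, and $n^{-\alpha-\theta}=o(\rho_n(s))$ when $\alpha s\leq\alpha+\theta$.
\end{proof}

\subsection{The Wasserstein distance}

We use the following theorem of Bobkov \cite{Bob}, due to Rio \cite{Rio} for $q\leq2$. Let $q\geq1$, and let $\zeta_1,\ldots,\zeta_m$ be independent centered real variables whose sum has variance $\sigma^2>0$. Then the quantile coupling of this sum with $Z\sim\cN(0,1)$ satisfies
\begin{equation}\label{BOB}
\E\Big|\sum_i\zeta_i-\sigma Z\Big|^q\leq C_q\,\sigma^{-2}\sum_i\E|\zeta_i|^{q+2}.
\end{equation}
For a centered binomial variable, the right-hand side is at most $C_q$. We apply this through successive conditional quantile transforms, as in \cite{KMT}.

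\begin{lem}\label{L-COUPLING}
For each $k$, there is a coupling of $Y_k$ and $G$ such that $\E|Y_{r,k}-G_r|^q\leq Ck^{-q/2}$ for all $r\geq1$.
\end{lem}

\begin{proof}
Let $h_r=\alpha/r$ and $M_r=k-\sum_{j<r}N_j$. By \eqref{SIB}, given $N_1,\ldots,N_{r-1}$, the count $N_r$ is binomial with parameters $M_r$ and $h_r$. Take independent standard Gaussian variables $(Z_r)$, and construct $N_r$ recursively as the conditional quantile transform of $Z_r$. We have
$$Y_{r,k}=\frac{N_r-h_rM_r}{\sqrt k}-h_r\sum_{j<r}Y_{j,k}.$$
The first terms on the right are centered and uncorrelated, with variances $p_r(1-h_r)$. Hence the recursion
\begin{equation}\label{GREC}
G_r=\sqrt{p_r(1-h_r)}\,Z_r-h_r\sum_{j<r}G_j
\end{equation}
defines a centered Gaussian sequence with the covariance of $Y_k$, namely $\Gamma_\alpha$.

The errors $D_r=\sqrt k(Y_{r,k}-G_r)$ satisfy $D_r=\eta_r-h_r\sum_{j<r}D_j$, where
$$\eta_r=\Big(N_r-h_rM_r-\sqrt{M_rh_r(1-h_r)}\,Z_r\Big)+\Big(\sqrt{M_r}-\sqrt{\E[M_r]}\Big)\sqrt{h_r(1-h_r)}\,Z_r.$$
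The first term is bounded in $\mathbb L^q$ by \eqref{BOB}. In the second, $M_r$ is binomial and independent of $Z_r$. If $\E[M_r]\geq1$, we bound $|\sqrt{M_r}-\sqrt{\E[M_r]}|$ by $|M_r-\E[M_r]|/\sqrt{\E[M_r]}$ and use Rosenthal's inequality. Otherwise, we use $\E[e^{M_r}]\leq e^{e-1}$. In both cases $\|\eta_r\|_{\mathbb L^q}\leq C$. It follows that
$$\|D_r\|_{\mathbb L^q}\leq C+\alpha\max_{j<r}\|D_j\|_{\mathbb L^q},$$
and by induction $\|D_r\|_{\mathbb L^q}\leq C/(1-\alpha)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-W}]
Assume that $q>2/(1+\alpha)$. Put $s=s_q$ and $d=d(k)=\lceil k^\tau\rceil\leq b_k$, so that $dk^{-q/2}\asymp k^{-qs}$.

\emph{Upper bound.} By Lemma \ref{L-COUPLING},
$$\E\|\Pi_dY_k-G\|_q^q\leq Cdk^{-q/2}+C\sum_{r>d}p_r^{q/2}\leq Ck^{-qs}.$$
Let $f$ be $1$-Lipschitz on $\ell^q$. The function $\Phi_k=f(\Pi_dY_k)-\E[f(G)]$ is admissible and bounded by $C\sqrt k$. Changing $J$ observations moves $Y_k$ by at most $2J/\sqrt k$, so $\|\Phi_k\|_*\leq Ck^{-s}$. Hence $|\E[\Phi_{K_n}(\bB_n)]|\leq C\rho_n(s)$ by \eqref{SUM1}.

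For the remaining coordinates, take $m=\lceil q\rceil$. Then
$$\|Y_k-\Pi_dY_k\|_q^q\leq Ck^{-q/2}\sum_{r>d}\big(N_r+(N_r)_{(m)}+(kp_r)^q\big).$$
By Lemma \ref{L-LARGE} and \eqref{ENV}, the expectation of this quantity on $\{T_k=n\}$ is at most $C\mu_{n,k}k^{-qs}$. H\"older's inequality then gives
$$\E\big[\|Y_k-\Pi_dY_k\|_q;T_k=n\big]\leq C\mu_{n,k}k^{-s}.$$
Multiplying by $w_{n,k}$ and summing over $k$, we conclude that $|\E[f(Q_n)]-\E[f(G)]|\leq C\rho_n(s)$. The upper bound in \eqref{WRATE} follows by Kantorovich-Rubinstein duality, and it implies convergence in distribution in $\ell^q$.

\emph{Lower bound.} On $\{K_n=k\}$, each $\sqrt kQ_{r,n}+kp_r$ is an integer. On the other hand, \eqref{GREC} shows that for $r\leq d$, given $G_1,\ldots,G_{r-1}$, the variable $\sqrt kG_r+kp_r$ is Gaussian with variance $kp_r(1-h_r)\geq c$. Its conditional density modulo one is therefore bounded. So there is a constant $\delta>0$ such that it lies at distance at least $\delta$ from $\mathbb Z$ with conditional probability at least $3/4$. By Hoeffding's inequality, this happens for at least $d/2$ indices $r\leq d$, except on an event of probability at most $e^{-d/8}$. For every coupling, we obtain
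$$\E\|Q_n-G\|_q\geq c\sum_{k\geq n^{\alpha/2}}k^{-s}\big(\dP(K_n=k)-e^{-k^\tau/8}\big).$$
If $\alpha s\leq\alpha+\theta$, the right-hand side is at least $c\rho_n(s)$ for large $n$, by \eqref{LOWK}.

If $\alpha s>\alpha+\theta$, we use the event $\{K_n=1\}$, on which $Q_{n,n}=1-p_n\geq1/2$. Since $\dP(G_n>1/4)\leq e^{-cn}$, we get from \eqref{LOWK} that for large $n$,
$$\E\|Q_n-G\|_q\geq\tfrac14\big(\dP(K_n=1)-e^{-cn}\big)\geq cn^{-\alpha-\theta}.$$

\emph{Necessity.} Suppose that $(Q_n)$ converges in distribution in $\ell^q$ for some $q\leq2/(1+\alpha)$. By the case $q=2$, the limit is $G$, and Fernique's theorem gives $\E\|G\|_q^q<\infty$. This is impossible because $\sum_r(p_r(1-p_r))^{q/2}=\infty$.
\end{proof}

\subsection{An infinite-dimensional Berry-Esseen inequality}

In this subsection, $\|a\|\leq R$ and
$$H_a(x)=\dP(\|G-a\|^2\leq x),\qquad\delta_k=\frac1k+\frac{\|a\|}{\sqrt k}.$$
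We need the theorem of Bentkus and G\"otze \cite[Theorem 1.3]{BG}, also stated in \cite[Theorem 2.1]{GZ}. Let $\xi$ be a centered random vector of $\ell^2$ with finite fourth moment, and suppose that the centered Gaussian vector $G$ with the same covariance has full support. Then the normalized sums $Y_k$ of independent copies of $\xi$ satisfy
\begin{equation}\label{BGT}
\sup_x\Big|\dP(\|Y_k-a\|^2\leq x)-H_a(x)-\frac{E_a(x)}{\sqrt k}\Big|\leq\frac{C(1+\|a\|^6)}{k},
\end{equation}
where $C$ depends only on the law of $\xi$. Here $E_a$ is the function of bounded variation, vanishing at $-\infty$, with Fourier-Stieltjes transform
$$\widehat E_a(t)=-\frac{2t^2}3\,\E\Big[e^{it\|G-a\|^2}\big(3\langle\xi,G-a\rangle\|\xi\|^2+2it\langle\xi,G-a\rangle^3\big)\Big],$$
the vectors $\xi$ and $G$ being independent.

This applies to $\xi=\xi(X)$. Indeed, $\langle\Gamma_\alpha v,v\rangle$ is the variance of $v_X$, which vanishes only for constant sequences $v$. So $\Gamma_\alpha$ is injective on $\ell^2$, and $G$ has full support.

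\begin{lem}\label{L-FROZEN}
Uniformly in $\bx\in\dN^J$ and $x\in\dR$,
$$\big|\dP_\bx(\|Y_k-a\|^2\leq x)-H_a(x)\big|\leq C\delta_k.$$
\end{lem}

\begin{proof}
Let $\gamma_j>0$ be the eigenvalues of $\Gamma_\alpha$, whose sum is at most one. In this proof, coordinates refer to an orthonormal eigenbasis. We have
$$\widehat H_a(t)=\prod_j(1-2it\gamma_j)^{-1/2}\exp\Big(\sum_j\frac{ita_j^2}{1-2it\gamma_j}\Big).$$
The exponent has nonpositive real part, and $D(t)=\prod_j|1-2it\gamma_j|^{-1/2}$ decays faster than any power of $|t|$. Consequently, $|\widehat H_a(t)|+|\widehat H_a'(t)|\leq CD(t)$ and
$$|\widehat H_a(t)-\widehat H_{a'}(t)|\leq|t|D(t)\,\|a-a'\|\,(\|a\|+\|a'\|).$$
By Fourier inversion,
\begin{equation}\label{HREG}
(1+|x|)H_a'(x)\leq C,\qquad|H_a(x)-H_{a'}(x)|\leq C\|a-a'\|\,(\|a\|+\|a'\|).
\end{equation}
For a fixed $y\in\ell^2$, Gaussian integration shows that $\E[e^{it\|G-a\|^2}\langle y,G-a\rangle^l]$ equals $\widehat H_a(t)\,m$ for $l=1$ and $\widehat H_a(t)(m^3+3mv)$ for $l=3$, where
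$$m=-\sum_j\frac{y_ja_j}{1-2it\gamma_j},\qquad v=\sum_j\frac{\gamma_jy_j^2}{1-2it\gamma_j}.$$
Since $|m|\leq\|y\|\|a\|$ and $|v|\leq\|y\|^2$, we get $|\widehat E_a(t)|\leq C\|a\|t^2(1+|t|)D(t)$, and hence $\sup|E_a|\leq C\|a\|$. Thus \eqref{BGT} gives
\begin{equation}\label{IIDBALL}
\sup_x\big|\dP(\|Y_k-a\|^2\leq x)-H_a(x)\big|\leq C\delta_k.
\end{equation}
The lemma is trivial for $k<2J$. For $k\geq2J$, put $k'=k-J$. Then
$$\dP_\bx(\|Y_k-a\|^2\leq x)=\dP\Big(\|Y_{k'}-a'\|^2\leq\frac{kx}{k'}\Big),\qquad a'=\frac1{\sqrt{k'}}\Big(\sqrt k\,a-\sum_{j=1}^J\xi(x_j)\Big),$$
and $\|a'-a\|\leq C/\sqrt k$. It remains to apply \eqref{IIDBALL} to $(k',a')$, and then \eqref{HREG}.
\end{proof}

The statistic $\|Y_k-a\|^2$ is not admissible. With $b=b_k$, we replace it by the admissible statistic
$$U_k=\|\Pi_bY_k-a\|^2+\frac1k\sum_{r>b}N_r.$$
Let $\Omega_k$ be the event that $N_r\leq1$ for all $r>b$ and that $\sum_{r>b}|a_r|N_r\leq(J+3)\|a\|$. We call $\bx\in\dN^J$ \emph{simple} if its coordinates larger than $b$ are distinct. For an admissible function, the supremum defining $\|\cdot\|_*$ may be restricted to simple $\bx$.

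\begin{lem}\label{L-TRUNC}
On $\Omega_k$, we have
\begin{equation}\label{TRUNC1}
\big|\|Y_k-a\|^2-U_k\big|\leq C\big(k^{-1-\veps}+\|a\|k^{-1/2}\big).
\end{equation}
Moreover, for every simple $\bx$,
\begin{equation}\label{TRUNC2}
\dP_\bx(\Omega_k^c)\leq Ck^{-1-\veps}\qquad\text{and}\qquad\dP(\Omega_k^c,\,T_k=n)\leq C\mu_{n,k}k^{-1-\veps}.
\end{equation}
\end{lem}

\begin{proof}
By \eqref{BK}, $p_b\leq Ck^{-2-\veps}$ and $\sum_{r>b}p_r^2\leq Ck^{-3-\veps}$. Together with $\sum_rN_r=k$ and the Cauchy-Schwarz inequality, this gives \eqref{TRUNC1}, because
$$\|Y_k-a\|^2-U_k=\sum_{r>b}\Big(\frac{(N_r)_{(2)}}k-2N_rp_r+kp_r^2-\frac{2a_rN_r}{\sqrt k}+2\sqrt k\,a_rp_r\Big).$$
Let $f(r)=|a_r|\rI_{\{r>b\}}/\|a\|$, with $f=0$ if $a=0$. Then $\nu=k\E[f(X)]$ satisfies $\nu^2\leq Ck^{-1-\veps}$. The second bound in \eqref{TRUNC2} now follows from \eqref{LARGE1} with $m=2$ and from \eqref{LARGE2}.

Under $\dP_\bx$, a tie above $b$ has probability at most $k^2\sum_{r>b}p_r^2+Jkp_b$. The fixed observations contribute at most $J$ to $\sum_if(X_i)$. By \eqref{LARGE2}, the other ones contribute more than $3$ with probability at most $\nu^3$. This proves the first bound.
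\end{proof}

\begin{proof}[Proof of \eqref{BALLUP}]
Fix $x$ and set $\Phi_k^\pm=\rI_{\{U_k\leq x\pm C\delta_k\}}-H_a(x)$, where $C$ is the constant in \eqref{TRUNC1}. These functions are admissible, and
$$\Phi_k^--\rI_{\Omega_k^c}\leq\rI_{\{\|Y_k-a\|^2\leq x\}}-H_a(x)\leq\Phi_k^++\rI_{\Omega_k^c}.$$
Lemmas \ref{L-FROZEN} and \ref{L-TRUNC} and the bound on $H_a'$ give $\|\Phi_k^\pm\|_*\leq C\delta_k$. By \eqref{TR}, \eqref{TRUNC2} and \eqref{KOL},
$$\big|\dP(\|Q_n-a\|^2\leq x)-H_a(x)\big|\leq C\sum_{k\geq1}\pi_{n,k}\delta_k+Cn^{-\alpha-\theta}.$$
We conclude with \eqref{ENV}.
\end{proof}

\subsection{Optimality of the rate on centered balls}

We look for a test function whose Edgeworth term of order $1/k$ is much larger than the effect of fixing $J$ observations. By \eqref{SUM2}, the conditioning cannot cancel such a term.

We start with an elementary expansion. Let $\zeta$ be a centered real variable with characteristic function $\varphi$, variance $\sigma^2$ and cumulants $\kappa_3,\kappa_4$. Let $m\in\dR$ and $\Lambda=1+|m|+\|\zeta\|_{\mathbb L^5}$. For $k>J$,
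\begin{multline}\label{EDG}
e^{im/\sqrt k}\varphi(k^{-1/2})^{k-J}=e^{-\sigma^2/2}\Big[1+\frac i{\sqrt k}\Big(m-\frac{\kappa_3}6\Big)\\
+\frac1k\Big(\frac{\kappa_4}{24}+\frac{J\sigma^2}2-\frac12\Big(m-\frac{\kappa_3}6\Big)^2\Big)\Big]+O\Big(\frac{\Lambda^9}{k^{3/2}}\Big),
\end{multline}
with a constant depending only on $J$. If $\Lambda^6\leq k$, this follows by expanding $\log\varphi$ to the fourth order and exponentiating. If $\Lambda^6>k$, every term is $O(\Lambda^9k^{-3/2})$.

\begin{lem}\label{L-LAPLACE}
For $\lambda>0$, let $L_\lambda=\E[e^{-\lambda\|G\|^2/2}]$. There are numbers $A_\lambda$ and $B_\lambda$ such that
$$\limsup_{k\to\infty}\ \sup_{\bx\in\dN^J}\Big|k\big(\E_\bx[e^{-\lambda\|Y_k\|^2/2}]-L_\lambda\big)-A_\lambda\Big|\leq B_\lambda,$$
with $A_\lambda>0$ for large $\lambda$ and $B_\lambda/A_\lambda\to0$ as $\lambda\to\infty$.
\end{lem}

\begin{proof}
We use the classical Gaussian linearization of the square. Let $(v_r)$ be independent $\cN(0,\lambda)$ variables, independent of the sample. Put $\bar v=\sum_rp_rv_r$ and $\zeta_r=v_r-\bar v$. Given the sample, $k^{-1/2}\sum_{i\leq k}\zeta_{X_i}$ is centered Gaussian with variance $\lambda\|Y_k\|^2$. Hence $\E_\bx[e^{-\lambda\|Y_k\|^2/2}]$ is the average over $v$ of the left-hand side of \eqref{EDG}, taken with $\zeta=\zeta_X$ and
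$$m=\sum_{j=1}^J\zeta_{x_j},\qquad\sigma^2=\sum_rp_r\zeta_r^2,\qquad\kappa_3=\sum_rp_r\zeta_r^3,\qquad\kappa_4=\sum_rp_r\zeta_r^4-3\sigma^4.$$
For fixed $\lambda$, Jensen's inequality shows that $\E[\Lambda^9]$ is bounded uniformly in $\bx$. Letting $k\to\infty$ and using Lemma \ref{L-FROZEN}, we see that $\E[e^{-\sigma^2/2}]=L_\lambda$. Let $\tE$ denote expectation under the law with density $e^{-\sigma^2/2}/L_\lambda$. Taking real parts in \eqref{EDG}, we obtain the stated inequality with
\begin{equation}\label{AB}
A_\lambda=L_\lambda\,\tE\Big[\frac{\kappa_4}{24}-\frac{\kappa_3^2}{72}\Big],\qquad
B_\lambda=L_\lambda\sup_\bx\Big|\tE\Big[\frac{J\sigma^2}2-\frac{m^2}2+\frac{m\kappa_3}6\Big]\Big|.
\end{equation}

We next identify the law of $(\zeta_r)$ under $\tE$. Put
$$y_r=\frac1{1+\lambda p_r},\qquad u_r=1-y_r=\lambda p_ry_r,\qquad S=\sum_ru_r,$$
and note that $\sigma^2=\sum_rp_rv_r^2-\bar v^2$. After weighting by $\exp(-\sum_rp_rv_r^2/2)$, the $v_r$ are independent centered Gaussian variables with variances $\lambda y_r$. Then $\mathrm{Cov}(v_r,\bar v)=u_r$ and $\mathrm{Var}(\bar v)=1-S/\lambda$. The further weight $\exp(\bar v^2/2)$ adds $(\lambda/S)\mathrm{Cov}(V,\bar v)\mathrm{Cov}(V',\bar v)$ to the covariance of any two linear forms $V$ and $V'$. So $(\zeta_r)$ is centered Gaussian under $\tE$, with covariance
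\begin{equation}\label{SIGMA}
\Sigma_{r,j}=\lambda y_r\rI_{\{r=j\}}+\frac\lambda Sy_ry_j-1.
\end{equation}

Now let $\lambda\to\infty$. By \eqref{SIB} and dominated convergence, for integers $i\geq1$ and $j\geq0$,
$$\sum_ru_r^iy_r^j\sim\tau\Big(\frac{\alpha\lambda}{\Gamma(1-\alpha)}\Big)^\tau\int_0^\infty\frac{x^{i-\tau-1}}{(1+x)^{i+j}}\,dx,$$
and the integral equals $\Gamma(i-\tau)\Gamma(j+\tau)/\Gamma(i+j)$. Therefore
\begin{equation}\label{BETA}
S\asymp\lambda^\tau,\qquad\sum_ru_ry_r\sim\tau S,\qquad\sum_ru_r^2y_r\sim\frac{\tau(1-\tau)}2S.
\end{equation}
In particular, $\lambda+S^2=o(\lambda S)$. Set $\omega_r=p_r\Sigma_{r,r}=u_r+u_ry_r/S-p_r$. We have
$$0\leq\omega_r\leq2,\qquad\sum_r|\omega_r-u_r|\leq2,\qquad\Sigma_{r,r}=\lambda y_r+O(\lambda/S).$$
Moreover $\tE[\sigma^2]=\sum_r\omega_r\leq S$, and $\tE[\sigma^4]\leq3S^2$ by Minkowski's inequality. It follows that
\begin{equation}\label{K4}
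\tE[\kappa_4]=3\sum_r\omega_r\Sigma_{r,r}+O(S^2)=3\lambda\sum_ru_ry_r+O(\lambda+S^2)\sim3\tau\lambda S.
\end{equation}
By Wick's formula,
$$\tE[\kappa_3^2]=9\sum_{r,j}\omega_r\omega_j\Sigma_{r,j}+6\sum_{r,j}p_rp_j\Sigma_{r,j}^3.$$
By \eqref{SIGMA}, the first double sum equals
$$\lambda\sum_ru_r^2y_r+\frac\lambda S\Big(\sum_ru_ry_r\Big)^2+O(\lambda+S^2).$$
The diagonal part of the second one is $\sum_r\omega_r^2\Sigma_{r,r}=\lambda\sum_ru_r^2y_r+O(\lambda)$. Its off-diagonal part is $O(\lambda/S)$, because $|\Sigma_{r,j}|^3\leq4(\lambda/S)^3y_ry_j+4$ for $r\neq j$ and $\sum_rp_ry_r=S/\lambda$. Thus
\begin{equation}\label{K3}
\tE[\kappa_3^2]\sim\Big(\frac{15}2\tau(1-\tau)+9\tau^2\Big)\lambda S.
\end{equation}
Inserting \eqref{K4} and \eqref{K3} into \eqref{AB}, we find
$$A_\lambda\sim\frac{\tau(1-\tau)}{48}\,L_\lambda\lambda S.$$
Finally, $\tE[m^2]\leq C\lambda$ uniformly in $\bx$. By \eqref{K3} and the Cauchy-Schwarz inequality, $B_\lambda\leq CL_\lambda\lambda\sqrt S$. Hence $B_\lambda/A_\lambda=O(S^{-1/2})$, which tends to zero.
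\end{proof}

\begin{proof}[Proof of \eqref{BALLEX}]
Only the lower bound remains. By \eqref{LOWK}, the law of $\|Q_n\|$ has an atom of mass at least $\dP(K_n=1)\geq cn^{-\alpha-\theta}$, whereas the law of $\|G\|$ has none. This settles the case $\theta<0$.

Let $\theta\geq0$ and $a=0$. For a fixed $\lambda$, consider the admissible functions
$$\Phi_k=e^{-\lambda U_k/2}-L_\lambda-\frac{A_\lambda}k.$$
By \eqref{TRUNC1},
\begin{equation}\label{EXPTR}
\big|e^{-\lambda U_k/2}-e^{-\lambda\|Y_k\|^2/2}\big|\leq C\lambda k^{-1-\veps}+\rI_{\Omega_k^c}.
\end{equation}
Lemma \ref{L-LAPLACE} and \eqref{TRUNC2} then give $\limsup_kk\|\Phi_k\|_*\leq B_\lambda$. Under the Ewens-Pitman model, the right-hand side of \eqref{EXPTR} has expectation $O(\rho_n(1+\veps))$, and this is $o(\rho_n(1))$ because $\theta\geq0$. So \eqref{SUM2} with $s=1$ yields
$$\liminf_{n\to\infty}\frac{\E[e^{-\lambda\|Q_n\|^2/2}]-L_\lambda}{\E[K_n^{-1}]}\geq A_\lambda-CB_\lambda.$$
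Since $C$ does not depend on $\lambda$, we can choose $\lambda$ so that the right-hand side is positive. Integration by parts shows that the numerator is at most $\Delta_n(0)$. In view of \eqref{ENV}, Theorem \ref{T-BALL} is proved.
\end{proof}

\subsection{A multi-dimensional Berry-Esseen inequality}

We use the following result of Bentkus \cite{Ben}. Let $\xi$ be a centered random vector of $\dR^d$ with identity covariance. On convex sets, the law of the normalized sum of $k$ independent copies of $\xi$ differs from $\cN(0,I_d)$ by at most $400\,d^{1/4}\E\|\xi\|^3/\sqrt k$.

\begin{proof}[Proof of Theorem \ref{T-CONV}]
The covariance $\Gamma_d$ of $\Pi_dG$ has inverse $\mathrm{diag}(1/p_r)+\mathbf 1\mathbf 1^T/\bar p_d$. Hence the squared norm of $\xi'(x)=\Gamma_d^{-1/2}\Pi_d\xi(x)$ equals $1/p_x-1$ for $x\leq d$, and $1/\bar p_d-1$ for $x>d$. Since $\E\|\xi'(X)\|^2=d$, we get
$$\sup_x\|\xi'(x)\|\leq Cd^{(1+\alpha)/2}\qquad\text{and}\qquad\E\|\xi'(X)\|^3\leq Cd^{(3+\alpha)/2}.$$
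Let $k\geq2J$. Under $\dP_\bx$, Bentkus's bound compares the law of $\Gamma_d^{-1/2}\Pi_dY_k$ with $\cN(y,(1-J/k)I_d)$, where $\|y\|\leq Cd^{(1+\alpha)/2}/\sqrt k$. By Pinsker's inequality, the latter is within total variation distance $C(\|y\|+\sqrt d/k)$ of $\cN(0,I_d)$. For every convex set $A$, we therefore have
\begin{equation}\label{CONVSTAR}
\big\|\rI_{\{\Pi_dY_k\in A\}}-\dP(\Pi_dG\in A)\big\|_*\leq Cd^{(7+2\alpha)/4}k^{-1/2},
\end{equation}
a bound which is trivial for $k<2J$. The function in \eqref{CONVSTAR} is admissible for $k\geq d$, while $\dP(K_n<d)\leq\sqrt d\,\E[K_n^{-1/2}]$. The upper bound follows from \eqref{SUM1}.

For the lower bound, it suffices to consider the Kolmogorov distance between $Q_{2,n}$ and $G_2$. If $\theta<-\alpha/2$, the atom coming from $\{K_n=1\}$ gives the result. Assume that $\theta\geq-\alpha/2$. For $V\sim\cN(t,1)$, the function
$$f(x)=\E[\sin(Vx)]=e^{-x^2/2}\sin(tx)$$
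has bounded variation, and $\E[f(G_2)]=0$. Put $\sigma_0^2=p_2(1-p_2)$ and $\kappa=\sigma_0^2(1-2p_2)$, which is positive since $p_2\leq1/8$. Apply \eqref{EDG}, given $V$, to $\zeta=V(\rI_{\{X=2\}}-p_2)$ and take imaginary parts. This gives
$$\limsup_{k\to\infty}\sqrt k\,\Big\|f(Y_{2,k})+\frac{A'_t}{\sqrt k}\Big\|_*\leq B'_t,$$
where
$$A'_t=\frac\kappa6\,\E\big[V^3e^{-\sigma_0^2V^2/2}\big],\qquad B'_t=J\,\big|\E\big[Ve^{-\sigma_0^2V^2/2}\big]\big|.$$
After weighting by $e^{-\sigma_0^2V^2/2}$, the variable $V$ is Gaussian with mean $t/(1+\sigma_0^2)$ and variance $1/(1+\sigma_0^2)$. So $A'_t>0$ for $t>0$, and $B'_t/A'_t\to0$ as $t\to\infty$. The function $f(Y_{2,k})$ is admissible for $k\geq2$, and $\dP(K_n=1)=o(\rho_n(1/2))$. For a large fixed $t$, \eqref{SUM2} with $s=1/2$ then shows that $|\E[f(Q_{2,n})]|\geq c\rho_n(1/2)$ for large $n$. Integration by parts completes the proof.
\end{proof}

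\begin{proof}[Proof of Corollary \ref{C-CI}]
The statement on $I_n^*$ is contained in Theorem \ref{T-BALL}. On $\{K_n=k\}$, we have $\alpha\in I_n$ if and only if $y=Q_{1,n}$ satisfies
$$y^2\leq z^2\Big(\alpha+\frac y{\sqrt k}\Big)\Big(1-\alpha-\frac y{\sqrt k}\Big).$$
The solutions form an interval $A_k$ with endpoints $\pm z\sqrt{\alpha(1-\alpha)}+O(k^{-1/2})$. By \eqref{CONVSTAR} with $d=1$, the admissible functions $\Phi_k=\rI_{\{Y_{1,k}\in A_k\}}-(1-\gamma)$ satisfy $\|\Phi_k\|_*=O(k^{-1/2})$, and \eqref{SUM1} applies.
\end{proof}

\section{Conclusion}\label{sec3}

We have found the $\ell^q$ spaces in which the self-normalized Ewens-Pitman process has a Gaussian limit, and the exact order of the error in three metrics, for all $\alpha\in]0,1[$ and $\theta>-\alpha$. Each rate is the order of a negative moment of $K_n$. The changes of regime in \eqref{rho} occur when partitions with a bounded number of blocks become the main source of error.

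A first remaining question concerns the constants. We have not identified the limit of $\Delta_n(0)/\rho_n(1)$, and we do not claim that the power of $d$ in Theorem \ref{T-CONV}, or the second term in \eqref{BALLUP}, is optimal.

A second question concerns uniformity. Our constants depend on $\alpha$ and $\theta$, and bounds which remain valid when $\theta$ grows with $n$ would be useful in applications.

Finally, the proof of Lemma \ref{L-TRANSFER} uses the weights $w_{n,k}$ only through an upper bound. This suggests studying other Gibbs partitions of the same index, where the rates should again depend on the lower tail of $K_n$.

\appendix
\section{}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\subsection{Two estimates on generating functions}

\begin{lem}\label{L-CONTR}
There is a constant $c_0\in]0,1/4]$, depending only on $\alpha$, such that for every integer $b\geq0$ and all $|z|<1$, with $t=|1-z|$,
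$$\sum_{r\leq b}p_r|z|^r+\Big|\sum_{r>b}p_rz^r\Big|\leq\exp\big(-2c_0(b+1/t)^{-\alpha}\big).$$
In particular, $|g(z)|\leq\exp(-2c_0t^\alpha)$.
\end{lem}

\begin{proof}
Let $M=\lceil4/t\rceil$. Since $|z+\cdots+z^M|\leq2/t\leq M/2$, some $m\in\{1,\ldots,M\}$ satisfies $\mathrm{Re}(z^m)\leq1/2$, and then $|1+z^m|\leq\sqrt3$. Cut $\{b+1,b+2,\ldots\}$ into consecutive intervals of length $m$, and pair each $r$ in an interval of odd rank with $r+m$. As $(p_r)$ is decreasing,
$$|p_rz^r+p_{r+m}z^{r+m}|\leq p_r+p_{r+m}-(2-\sqrt3)p_{r+m},$$
and the intervals of even rank have total mass at least $\bar p_{b+m}/2$. The left-hand side in the lemma is thus at most $1-c\,\bar p_{b+m}\leq1-c(b+1/t)^{-\alpha}$.
\end{proof}

\begin{lem}\label{L-CAUCHY}
Let $F(z)=\sum_jf_jz^j$ be analytic in the unit disc. Suppose that $|F''(z)|\leq t^{\alpha-2}\phi(t)$, where $t=|1-z|$ and $\phi$ is nonincreasing. Then $|f_n|\leq Cn^{-1-\alpha}\phi(1/n)$ for all $n\geq2$.
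\end{lem}

\begin{proof}
Apply Cauchy's formula to $F''$ on the circle $z=(1-1/n)e^{iu}$, $|u|\leq\pi$. On this circle, $t\geq1/n$, $t\geq c(1/n+|u|)$ and $|z|^{-n}\leq4$. Hence
$$n(n-1)|f_n|\leq C\phi(1/n)\int_{-\pi}^{\pi}(1/n+|u|)^{\alpha-2}\,du\leq Cn^{1-\alpha}\phi(1/n),$$
as required.
\end{proof}

\subsection{Negative moments of $K_n$}

Local bounds of the following kind are classical for heavy-tailed sums \cite{Don}. For $\theta>0$ and $s<1+\beta$, the upper bound on $\E[K_n^{-s}]$ is \cite[Lemma A.1]{BF26}.

\begin{lem}\label{L-NEG}
For all $n,k\geq1$,
\begin{equation}\label{LOCAL}
\dP(T_k=n)\leq C\mu_{n,k}\qquad\text{and}\qquad\dP(T_k\leq n)\leq2e^{-k/(2n^\alpha)}.
\end{equation}
Moreover,
\begin{equation}\label{LOWK}
\dP(K_n=k)\geq cn^{-\alpha-\theta}k^\beta\qquad\text{for }1\leq k\leq1+cn^\alpha.
\end{equation}
Consequently, \eqref{ENV} holds for every $s>0$.
\end{lem}

\begin{proof}
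By \eqref{SIB} and Lemma \ref{L-CONTR},
$$|(g^k)''(z)|\leq Ckt^{\alpha-2}(1+kt^\alpha)e^{-2c_0kt^\alpha}\leq Ckt^{\alpha-2}e^{-c_0kt^\alpha}.$$
Lemma \ref{L-CAUCHY} gives the first bound in \eqref{LOCAL}, the case $n=1$ being trivial. The second one follows from $\dP(T_k\leq n)\leq z^{-n}g(z)^k$ with $z=1-1/(2n)$.

The events $\{T_k=n,\,X_i>n/2\}$, $1\leq i\leq k$, are disjoint. Therefore
$$\dP(T_k=n)\geq kp_n\,\dP(T_{k-1}<n/2).$$
By Markov's inequality,
$$\dP(T_{k-1}\geq n/2)\leq\frac{2(k-1)}n\E[\min(X,n)]\leq C(k-1)n^{-\alpha}.$$
Together with \eqref{KOL}, this proves \eqref{LOWK}. Finally,
$$cn^{-\alpha-\theta}\sum_{k\leq1+cn^\alpha}k^{\beta-s}\leq\E[K_n^{-s}]\leq Cn^{-\alpha-\theta}\sum_{k\geq1}k^{\beta-s}e^{-c_0k/n^\alpha},$$
and both sides are of order $\rho_n(s)$.
\end{proof}

\subsection{Moment bounds for the large blocks}

\begin{lem}\label{L-LARGE}
For all integers $m\geq1$ and $1\leq b\leq2k^{1/\alpha}$,
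\begin{equation}\label{LARGE1}
\E\Big[\sum_{r>b}(N_r)_{(m)};\,T_k=n\Big]\leq C_m\,\mu_{n,k}\,k^mb^{1-m(1+\alpha)}.
\end{equation}
Let $f:\dN\to[0,1]$, $V=\sum_{i\leq k}f(X_i)$ and $\nu=\E[V]$. Then
\begin{equation}\label{LARGE2}
\dP(V>3)\leq\nu^3\qquad\text{and}\qquad\dP(V>3,\,T_k=n)\leq C\mu_{n,k}(\nu^2+\nu^3).
\end{equation}
\end{lem}

\begin{proof}
For \eqref{LARGE1}, we may assume that $k\geq m$. The left-hand side is at most
$$k^m\sum_{r>b}p_r^m\,\dP(T_{k-m}=n-mr).$$
If $mr\leq n/2$, the probability is at most $C_m\mu_{n,k}$ by \eqref{LOCAL}, so these terms satisfy the stated bound. The other terms add up to at most
$$C_m(kn^{-1-\alpha})^m\,\dP(T_{k-m}\leq n)\leq C_m\,\mu_{n,k}\,k^{-(m-1)/\alpha}.$$
Here we used \eqref{LOCAL}, the inequality $c_0\leq1/4$, and the identity $kn^{-1-\alpha}=k^{-1/\alpha}(k/n^\alpha)^{1+1/\alpha}$. Since $b\leq2k^{1/\alpha}$, we have $k^{-(m-1)/\alpha}\leq C_mk^mb^{1-m(1+\alpha)}$, and \eqref{LARGE1} follows.

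For \eqref{LARGE2}, we may assume that $k>3$. On $\{V>3\}$, the sum of $f(X_i)f(X_j)f(X_l)$ over distinct indices $i,j,l$ is at least $V(V-1)(V-2)\geq1$. This gives the first bound, as well as
$$\dP(V>3,\,T_k=n)\leq k^3\,\E[f(X_1)f(X_2)f(X_3);\,T_k=n].$$
By \eqref{LOCAL}, the event $\{T_3\leq n/2\}$ contributes at most $C\nu^3\mu_{n,k}$. On its complement, one of the three variables exceeds $n/6$, and by symmetry we may suppose that it is $X_3$. Bound $f(X_3)$ by one and condition on all the other variables. The contribution is then at most
$$Ck\nu^2n^{-1-\alpha}\,\dP(T_{k-3}\leq n)\leq C\nu^2\mu_{n,k},$$
which proves the second bound.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABT} Arratia, R., Barbour, A.D. and Tavar\'e, S. (1992). Poisson process approximations for the Ewens sampling formula. \emph{Ann. Appl. Probab.} \textbf{2}, 519--535.

\bibitem{BGn} Barbour, A.D. and Gnedin, A.V. (2009). Small counts in the infinite occupancy scheme. \emph{Electron. J. Probab.} \textbf{14}, 365--384.

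\bibitem{Bar} Bartlett, M.S. (1938). The characteristic function of a conditional statistic. \emph{J. London Math. Soc.} \textbf{13}, 62--67.

\bibitem{Ben} Bentkus, V. (2003). On the dependence of the Berry-Esseen bound on dimension. \emph{J. Statist. Plann. Inference} \textbf{113}, 385--402.

\bibitem{BG} Bentkus, V. and G\"otze, F. (1997). Uniform rates of convergence in the CLT for quadratic forms in multidimensional spaces. \emph{Probab. Theory Related Fields} \textbf{109}, 367--416.

\bibitem{BF24} Bercu, B. and Favaro, S. (2024). A martingale approach to Gaussian fluctuations and laws of iterated logarithm for Ewens-Pitman model. arXiv:2404.07694.

\bibitem{BF26} Bercu, B. and Favaro, S. (2026). A Gaussian process limit for the self-normalized Ewens-Pitman process. arXiv:2601.11216.

\bibitem{Bob} Bobkov, S.G. (2018). Berry-Esseen bounds and Edgeworth expansions in the central limit theorem for transport distances. \emph{Probab. Theory Related Fields} \textbf{170}, 229--262.

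\bibitem{DF} Dolera, E. and Favaro, S. (2020). A Berry-Esseen theorem for Pitman's $\alpha$-diversity. \emph{Ann. Appl. Probab.} \textbf{30}, 847--869.

\bibitem{Don} Doney, R.A. (1997). One-sided local large deviation and renewal theorems in the case of infinite mean. \emph{Probab. Theory Related Fields} \textbf{107}, 451--465.

\bibitem{GW25} Garza, J. and Wang, Y. (2025). A functional central limit theorem for weighted occupancy processes of the Karlin model. \emph{Stochastic Process. Appl.}

\bibitem{GW26} Garza, J. and Wang, Y. (2026). Second-order fluctuations for a phase transition in random partitions. arXiv:2607.01946.

\bibitem{GZ} G\"otze, F. and Zaitsev, A.Yu. (2014). Explicit rates of approximation in the CLT for quadratic forms. \emph{Ann. Probab.} \textbf{42}, 354--397.

\bibitem{Hoe} Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} \textbf{19}, 293--325.

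\bibitem{KLP} Klein, T., Lagnoux, A. and Petit, P. (2019). A conditional Berry-Esseen inequality. arXiv:1901.09911.

\bibitem{KMT} Koml\'os, J., Major, P. and Tusn\'ady, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{32}, 111--131.

\bibitem{KMK} Koriyama, T., Matsuda, T. and Komaki, F. (2022). Asymptotic mixed normality of maximum likelihood estimator for Ewens-Pitman partition. arXiv:2207.01949.

\bibitem{MS} Maller, R. and Shemehsavar, S. (2026). Limit theorems for the Pitman-Yor frequency spectrum. arXiv:2607.23401.

\bibitem{Pit95} Pitman, J. (1995). Exchangeable and partially exchangeable random partitions. \emph{Probab. Theory Related Fields} \textbf{102}, 145--158.

\bibitem{Pit06} Pitman, J. (2006). \emph{Combinatorial Stochastic Processes}. Lecture Notes in Mathematics \textbf{1875}, Springer.

\bibitem{Rio} Rio, E. (2009). Upper bounds for minimal distances in the central limit theorem. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} \textbf{45}, 802--817.

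\bibitem{Wang} Wang, Y. (2026). On central limit theorems for the Ewens-Pitman model. arXiv:2603.16431.

\end{thebibliography}

\end{document}
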